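# Densities and Convergence in Total Variation for Polynomial Functionals of Dirichlet Processes and Self-Decomposable Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random vectors $\int h_n\,dP_n^m$ in $R^d$, where $m$ and $d$ are fixed, the $P_n$ are Dirichlet processes whose parameters have total masses bounded away from zero, and the $h_n$ are any kernels for which the integrals converge absolutely. Suppose that these vectors converge in distribution. We show that either the limit law is carried by an algebraic hypersurface, or it has a density and the convergence holds in total variation. When $d=1$ the first alternative means that the limit is constant. No moment condition is imposed, and neither the kernels nor the parameters need converge. The result is derived from the same dichotomy for polynomials of bounded degree in self-decomposable random vectors of arbitrary dimension.

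*AMS 2020 subject classifications.* Primary 60G57; secondary 60E07, 60F05.

*Key words and phrases.* Dirichlet process, estimable parameter, self-decomposable law, total variation, zero-one law.

## 1. Introduction and summary

Let $P$ be a Dirichlet process (Ferguson, 1973) on a measurable space $\mathcal X$, with parameter $\alpha$ of total mass $A\in(0,\infty)$. Let $h:\mathcal X^m\to R^d$ be measurable, with $\int|h|\,dP^m<\infty$ almost surely (a.s.). We call

$$\theta(P)=\int h\,dP^m=\int\cdots\int h(x_1,\dots,x_m)\,dP(x_1)\cdots dP(x_m)\tag{1.1}$$

an *estimable parameter of degree $m$*. Examples are the mean, the covariance matrix, Gini's mean difference and Kendall's tau.

Yamato (1977) computed moments of such random variables (rv's). Hannum, Hollander and Langberg (1981) took up their distributions in the case $m=d=1$. They reduced the problem to a linear functional of a gamma process, showed that this functional is constant or has a continuous law, and deduced a theorem on convergence in distribution. Exact laws have since been found for means and vectors of means (Cifarelli and Regazzini, 1990; Regazzini, Guglielmi and Di Nunno, 2002) and for the variance (Cifarelli and Melilli, 2000; Dolera and Favaro, 2026). Those results rest on transforms that are special to the functional.

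A theory for general polynomials exists in the Gaussian setting. Kusuoka (1983) related absolute continuity to algebraic independence. Nourdin and Poly (2013) proved that, for real Gaussian polynomials of bounded degree, convergence in distribution to a nonconstant limit implies convergence in total variation. The vector versions of Nourdin, Nualart and Poly (2013) and Bogachev, Kosov and Zelenov (2018) assume a lower bound on the expected Malliavin determinant. There are related results for gamma and beta variables with parameters at least 1 (Nourdin and Poly, 2016), for log-concave vectors (Kosov, 2018), for independent variables under uniform Doeblin and moment conditions (Bally and Caramellino, 2019), and for stable integrals with convergent kernels (Breton, 2008). None of these covers (1.1), because the gamma variables behind a Dirichlet process can have arbitrarily small shape parameters and $\theta(P)$ need have no moments.

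This paper treats all estimable parameters at once. The results are as follows.

(i) In Theorem 3.2 we let $\theta_n(P_n)$ be estimable parameters of a fixed degree, with $\inf A_n>0$, whose laws converge weakly to a probability measure $\mu$ on $R^d$. We show that every algebraic hypersurface has $\mu$-measure 0 or 1. If none has measure 1, then $\mu$ has a density and

$$\sup_{E\ \mathrm{Borel}}\big|\Pr\{\theta_n(P_n)\in E\}-\mu(E)\big|\to0.\tag{1.2}$$

In particular (1.2) holds whenever $\mu$ has a density, and for $d=1$ whenever $\mu$ is not a point mass. Neither the bound on the degree nor the bound on the masses can be dropped.

(ii) In Theorem 2.7 we prove the same assertions for $f_n(X_n)$, where the $f_n$ are polynomial maps of bounded degree and the $X_n$ are arbitrary self-decomposable vectors of arbitrary dimensions. This contains the theorem of Nourdin and Poly (2013) quoted above, as well as Sato's (1982) theorem that self-decomposable laws not carried by a hyperplane have densities. For $d\ge2$ we have not seen the statement even for Gaussian $X_n$, since it assumes nothing about Malliavin determinants. Unlike several of the works cited, it gives no rate of convergence.

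(iii) In Corollary 3.3 we determine exactly which real estimable parameters have a density. Corollary 3.4 gives continuity in $\alpha$, in total variation, for bounded continuous kernels when the limit lies on no hypersurface. Corollary 3.5 is a Bernstein–von Mises theorem in total variation for bounded kernels with nonsingular asymptotic covariance.

## 2. The distribution of $f(X)$

We write $\Rightarrow$ for weak convergence of probability measures, $\|\cdot\|$ for the total variation norm and $=_d$ for equality in law. A *hypersurface* of degree at most $D$ is the zero set of a nonzero real polynomial of degree at most $D$.

For $0<b<1$, a random vector $X$ in $R^N$ is *$b$-decomposable* if $X=_dY+bX$ for some $Y$ independent of $X$. It is then $b^k$-decomposable for every $k\ge1$. It is *self-decomposable* if it is $b$-decomposable for every $b$. Normal vectors, stable vectors and vectors of independent gamma rv's are self-decomposable.

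For $m,d\ge1$, let $\mathcal C(m,d)$ be the weak closure of the set of laws of $f(X)$, where $N$ is arbitrary, $X$ is self-decomposable in $R^N$, and $f:R^N\to R^d$ is a polynomial map of degree at most $m$.

Our plan is to embed $X$ in a family $X(c)$, indexed by a torus whose dimension does not depend on $N$, in which every $X(c)$ has the law of $X$. The problem then becomes one about trigonometric polynomials in a fixed number of variables. Passing to finite-dimensional fibres is the idea of the stratification method (Davydov, Lifshits and Smorodina, 1998). The difficulty is to show that the fibres do not degenerate in the limit, and the first two lemmas supply a zero-one law for this purpose. For zero-one laws concerning a single Lévy chaos, see Rosiński and Samorodnitsky (1996).

**LEMMA 2.1.** *Let $X=_dY+\varepsilon X$, with $Y$ independent of $X$ and $0<\varepsilon<1$, and let $f$ be a polynomial map of degree at most $m$. Let $Y_1,\dots,Y_m$ be copies of $Y$ and $X'$ a copy of $X$, with $X,X',Y_1,\dots,Y_m$ independent. Put $Z=Y_m+\varepsilon Y_{m-1}+\cdots+\varepsilon^{m-1}Y_1$. Then for every $K>0$,*

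$$\Pr\{|f(Z+\varepsilon^mX)-f(Z+\varepsilon^mX')|>2^{m+1}\varepsilon K\}\le2^{m+1}\Pr\{|f(X)|>K\}.\tag{2.1}$$

PROOF. Define $(Q_yg)(x)=g(y+\varepsilon x)$. If $g$ has degree at most $j$, then $(Q_y-\varepsilon^j)g$ has degree at most $j-1$, whatever $y$ may be. Hence

$$(Q_{Y_1}-\varepsilon)(Q_{Y_2}-\varepsilon^2)\cdots(Q_{Y_m}-\varepsilon^m)f$$

is a constant function of $x$.

Expand this product. One term is $f(Z+\varepsilon^mx)$. Each of the other $2^m-1$ terms is a number of modulus at most $\varepsilon$ times a function $Q_{Y_{i_1}}\cdots Q_{Y_{i_r}}f$ with distinct indices. Such a function, evaluated at $X$ or at $X'$, has the law of $f(X)$. Now evaluate the expansion at $X$ and at $X'$, subtract, and use the union bound. □

**LEMMA 2.2.** *Fix $b$ and $m$. Let $X_n$ be $b$-decomposable vectors of any dimensions, and let $f_n$ be real polynomials of degree at most $m$. If the laws of $f_n(X_n)$ converge weakly to a law $\mu$ having an atom, then $\mu$ is a point mass.*

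PROOF. We use induction on $m$, the case $m=0$ being trivial. After subtracting a constant we may assume that $p=\mu\{0\}>0$. Let $0<\eta<p$. Choose first $K$ and then $\varepsilon=b^k$ so that

$$2^{m+1}\mu\{|x|\ge K\}+\mu\{0<|x|\le2^{m+1}\varepsilon K\}<\eta p.\tag{2.2}$$

Let $Z_n$ be the vector that Lemma 2.1 associates with $X_n$ and $\varepsilon$, and let $\nu_n(z)$ be the law of $f_n(z+\varepsilon^mX_n)$. The random measure $\nu_n(Z_n)$ has the law of $f_n(X_n)$ as its mean. These means are tight, so the $\nu_n(Z_n)$ are tight in the space of probability measures on $R$. Along a subsequence they converge in distribution to a random probability measure $\nu$ with $E\nu=\mu$.

By (2.1) and the portmanteau theorem,

$$E(\nu\times\nu)\{(x,x'):|x-x'|>2^{m+1}\varepsilon K\}\le2^{m+1}\mu\{|x|\ge K\}.$$

Considering the set $\{x=0,\ x'\neq0\}$ and using (2.2), we obtain $E[\nu\{0\}(1-\nu\{0\})]<\eta p$. Since $E\nu\{0\}=p$, the event $\nu\{0\}>1-\eta$ has positive probability. The support of the law of $\nu$ therefore contains a measure $\nu_*$ with $\nu_*\{0\}>1-\eta$. Each neighborhood of $\nu_*$ eventually contains $\nu_n(Z_n)$ with positive probability. Thus there are nonrandom $z_n$ such that $\nu_n(z_n)\Rightarrow\nu_*$ along the subsequence.

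Along a further subsequence, $(f_n(z_n+\varepsilon^mX_n),\,f_n(X_n))$ converges in distribution to a pair $(U,V)$, and $\Pr\{U=V=0\}\ge p-\eta>0$. The polynomial

$$x\mapsto f_n(z_n+\varepsilon^mx)-\varepsilon^{m^2}f_n(x)$$

has degree at most $m-1$. Its value at $X_n$ converges in distribution to $U-\varepsilon^{m^2}V$, which has an atom at 0. By the induction hypothesis $U=\varepsilon^{m^2}V$ a.s. Hence $p=\Pr\{V=0\}=\Pr\{U=0\}>1-\eta$. Letting $\eta\to0$ gives $p=1$. □

The next two lemmas concern the torus. Let $D=D(m,d)$ be the least positive integer for which

$$M:=\binom{D+d}{d}>(2mD+1)^{d-1}.\tag{2.3}$$

For $y\in R^d$ let $v(y)\in R^M$ list the monomials in $y$ of degree at most $D$, and put

$$\Delta(y_1,\dots,y_M)=\det\,(v(y_1),\dots,v(y_M)).$$

A subset of $R^d$ lies in no hypersurface of degree at most $D$ if and only if it contains $M$ points at which $\Delta\neq0$.

Let $\mathcal T$ be the finite-dimensional space of maps $R^M\to R^d$ whose coordinates are trigonometric polynomials of degree at most $m$ in each variable separately. Let $c^j\in R^M$ have $j$th coordinate $\pi$ and all other coordinates 0. Let $C$ be uniform on $[0,2\pi]^M$.

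**LEMMA 2.3.** *Let $\Phi_n\to\Phi$ in $\mathcal T$, and suppose that $\Delta(\Phi(c^1),\dots,\Phi(c^M))\ne0$. Then $\Phi(C)$ has a density, and the law of $\Phi_n(C)$ converges to that of $\Phi(C)$ in total variation.*

PROOF. Let $r$ be the maximal rank of the Jacobian matrix of $\Phi$, attained at a point $a$. Suppose that $r<d$. Choose $r$ variables whose columns are independent at $a$, and let $\Pi$ be the $r$-dimensional plane through $a$ on which only these variables change. The rank equals $r$ near $a$. By the constant rank theorem, $\Phi(O)\subset\Phi(\Pi)$ for some neighborhood $O$ of $a$.

On $\Pi$, the $M$ coordinates of $v\circ\Phi$ are trigonometric polynomials of degree at most $mD$ in each of $r$ variables. These form a space of dimension $(2mD+1)^r<M$. So some nonzero polynomial $H$ of degree at most $D$ vanishes on $\Phi(\Pi)$. Then $H\circ\Phi$ vanishes on $O$, and hence everywhere by analyticity. This contradicts the hypothesis on $\Delta$. Thus $r=d$.

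The remainder of the argument is standard (cf. Alexandrova, Bogachev and Pilipenko, 1999). Some $d\times d$ minor of the Jacobian matrix is not identically zero, and so is nonzero almost everywhere. Append the other $M-d$ variables to $\Phi$ and $\Phi_n$, obtaining maps $\Psi,\Psi_n:R^M\to R^M$.

Up to a set of arbitrarily small measure, $[0,2\pi]^M$ is a finite disjoint union of open cubes $O$ on each of which $\Psi'$ is so close to an invertible matrix that $\Psi$, and $\Psi_n$ for large $n$, are diffeomorphisms of $O$ onto their images. Each $y\in\Psi(O)$ lies in $\Psi_n(O)$ for large $n$, and $\Psi_n^{-1}(y)\to\Psi^{-1}(y)$. Hence the densities of the images of Lebesgue measure on $O$ converge pointwise on $\Psi(O)$. These images have equal total masses, so they converge in total variation by Scheffé's argument. Sum over the cubes and project on the first $d$ coordinates. □

**LEMMA 2.4.** *There is a random trigonometric polynomial $u:R^M\to[-1,1]$, of degree at most 1 in each variable, such that $u(c)$ is uniform on $[-1,1]$ for every $c$, and $u(c^1),\dots,u(c^M)$ are independent.*

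PROOF. Let $V,V_1,\dots,V_M$ be independent and uniform on the unit sphere of $R^3$, and fix a unit vector $e$. Let $R_j(t)$ be the rotation through the angle $t$ about the axis $e+V_j$. Its entries are affine functions of $(\cos t,\sin t)$, and $R_j(\pi)e=V_j$. Set

$$u(c)=\langle R_1(c_1)\cdots R_M(c_M)e,\ V\rangle .$$

By Archimedes' theorem, the inner product of a uniform unit vector in $R^3$ with a fixed unit vector is uniform on $[-1,1]$. Conditioning on $V_1,\dots,V_M$ gives the first assertion. Since $u(c^j)=\langle V_j,V\rangle$, conditioning on $V$ gives the second. □

We shall be able to apply Lemma 2.4 to only a fraction of the underlying variables. The following inequality shows that a fraction is enough. Two-set inequalities of this kind come from reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), and versions for several sets over finite alphabets are studied by Hązła, Holenstein and Mossel (2018). Our proof uses the coupling method of Marton (1986).

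**LEMMA 2.5.** *Let $\nu$ be a probability measure on $R$. Let $\kappa$ be a probability measure on $R^M$ with all marginals equal to $\nu$ and with $\kappa\ge p\nu^M$, where $0<p<1$. Let $(U_i^1,\dots,U_i^M)$, $i\ge1$, be independent with law $\kappa$, and write $U^j=(U^j_i)_{i\ge1}$. Then for all measurable sets $E_1,\dots,E_M$,*

$$\Pr\{U^1\in E_1,\dots,U^M\in E_M\}\ge\prod_{j=1}^M\Pr\{U^j\in E_j\}^{L},\qquad L=83M/p^2.\tag{2.4}$$

PROOF. Put $\varphi(x)=x\ln x-x+1$. For finite measures $\rho\ll\sigma$ put $I(\rho\,|\,\sigma)=\int\varphi(d\rho/d\sigma)\,d\sigma$. This is the relative entropy when both are probability measures, and by convexity it is subadditive in the pair $(\rho,\sigma)$. The function $\Theta(x)=\varphi(1+|x|)$ increases with $|x|$ and satisfies

$$\Theta(x)\le\varphi(1+x)\le3\Theta(x)\quad(x\ge-1),\qquad\Theta(\lambda x)\le\lambda^2\Theta(x)\quad(\lambda\ge1).\tag{2.5}$$

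The first pair of inequalities holds because $x^2/3\le\Theta(x)\le x^2/2\le\varphi(1+x)\le x^2$ on $[-1,0]$. The last holds because $\Theta'(x)=\ln(1+x)$ is concave on $[0,\infty)$ and vanishes at 0.

Let $g_1,\dots,g_M$ be probability densities with respect to $\nu$, and put $\mathcal E=\sum_j\int\varphi(g_j)\,d\nu$. We first construct a law $\rho$ on $R^M$ with marginals $g_j\nu$ such that

$$I(\rho\,|\,\kappa)\le L\mathcal E.\tag{2.6}$$

Write $\kappa=(1-p)\kappa_0+p\nu^M$, so that $\kappa_0$ is a probability measure with marginals $\nu$. Let $g(x)=\min_jg_j(x_j)$ and $s=\int g\,d\kappa_0\le1$. Let $\bar g_j(x_j)$ be the conditional expectation of $g$ given $x_j$ under $\kappa_0$, and note that $\bar g_j\le g_j$. Define

$$q=1-(1-p)s\in[p,1],\qquad k_j=\frac{g_j-(1-p)\bar g_j}{q},\qquad\rho=(1-p)\,g\kappa_0+q\prod_j(k_j\nu).$$

Each $k_j$ is a probability density, and $\rho$ has the required marginals. By subadditivity,

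$$I(\rho\,|\,\kappa)\le(1-p)\int\varphi(g)\,d\kappa_0+p\,\varphi(q/p)+q\sum_j\int\varphi(k_j)\,d\nu.\tag{2.7}$$

Since $\varphi(g(x))\le\sum_j\varphi(g_j(x_j))$, we have $\int\varphi(g)\,d\kappa_0\le\mathcal E$. Jensen's inequality then gives $\int\varphi(\bar g_j)\,d\nu\le\mathcal E$ and $\varphi(s)\le\mathcal E$. Now

$$q/p-1=(1-p)(1-s)/p,\qquad q(k_j-1)=(g_j-1)-(1-p)(\bar g_j-1)+(1-p)(s-1).$$

By (2.5), $p\varphi(q/p)\le\mathcal E/p$ and

$$\varphi(k_j)\le3(3/p)^2\{\varphi(g_j)+\varphi(\bar g_j)+\varphi(s)\}.$$

The right side of (2.7) is thus at most $(1+1/p+81M/p^2)\mathcal E$, which proves (2.6).

To prove (2.4) we may assume, by approximation, that the $E_j$ depend on the first $n$ coordinates only, and we may assume that $\nu^n(E_j)>0$. Let $\rho_j=\nu^n(\,\cdot\mid E_j)$. Generate $M$ sequences one coordinate at a time. At step $i$, couple by (2.6) the $M$ conditional laws of the $i$th coordinate, the $j$th being computed under $\rho_j$ given the past of the $j$th sequence. The resulting joint law $\rho^*$ has marginals $\rho_j$, and the chain rule for relative entropy gives

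$$I(\rho^*\,|\,\kappa^n)\le L\sum_jI(\rho_j\,|\,\nu^n)=-L\sum_j\ln\nu^n(E_j).$$

Because $\rho^*$ is carried by $E_1\times\cdots\times E_M$, the left side is at least $-\ln\Pr\{U^j\in E_j\text{ for all }j\}$. □

Call $X$ a *shot noise* if $X=\sum_ie^{-T_i}\xi_i$, where the $T_i$ are the points of a homogeneous Poisson process on $(0,\infty)$ and the $\xi_i$ are independent and identically distributed (i.i.d.) integrable vectors, independent of the $T_i$. The series converges absolutely a.s. Splitting it at time $t$ shows that $X$ is $e^{-t}$-decomposable.

**LEMMA 2.6.** *Every self-decomposable vector is a limit in distribution of shot noises.*

PROOF. A self-decomposable vector has characteristic function $\exp\int_0^\infty\psi(e^{-t}z)\,dt$, where $\psi$ is the exponent of a Lévy process $W$ whose Lévy measure $\Lambda$ satisfies $\int_{|x|>1}\ln|x|\,d\Lambda<\infty$ (Sato, 1999, Theorem 17.5). Deleting the jumps larger than $K>1$ changes the integral by at most

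$$\int_{|x|>K}\int_0^\infty\min(2,e^{-t}|z||x|)\,dt\,d\Lambda(x),$$

which tends to 0 as $K\to\infty$. So we may assume that the jumps are bounded. Then $W_\varepsilon$ is integrable and $|\psi(z)|\le\text{const}\cdot(|z|+|z|^2)$.

The shot noise with rate $1/\varepsilon$ and $\xi_i=_dW_\varepsilon$ has characteristic function

$$\exp\int_0^\infty\varepsilon^{-1}\big(e^{\varepsilon\psi(e^{-t}z)}-1\big)\,dt.$$

The integrand is bounded in modulus by $|\psi(e^{-t}z)|$. Let $\varepsilon\to0$ and use dominated convergence. □

**THEOREM 2.7.** *Let $\mu_n\in\mathcal C(m,d)$, $n=1,2,\dots$, and let $\mu_n\Rightarrow\mu$.*

(i) *Every hypersurface has $\mu$-measure 0 or 1.*

(ii) *If no hypersurface of degree at most $D(m,d)$ has $\mu$-measure 1, then $\mu$ has a density and $\|\mu_n-\mu\|\to0$.*

PROOF. (i) Since $\mathcal C(m,d)$ is closed, $\mu$ is the limit law of some sequence $f_n(X_n)$ with $X_n$ self-decomposable. For a polynomial $H$, apply Lemma 2.2 to $H\circ f_n$ with $b=1/2$.

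(ii) In Steps 1–3 we assume that $\mu_n$ is the law of $F_n=f_n(X_n)$, where $X_n$ is a shot noise of rate $\lambda_n$.

Choose $y_1,\dots,y_M$ in the support of $\mu$ with $\Delta(y_1,\dots,y_M)\neq0$. Choose open balls $O_j\ni y_j$ and $\delta_0>0$ such that $|\Delta|\ge\delta_0$ on $O_1\times\cdots\times O_M$. Take Lipschitz functions $\chi_j:R^d\to[0,1]$ that vanish off $O_j$ and are positive at $y_j$. After discarding finitely many $n$, there is a $\delta>0$ with $E\chi_j(F_n)\ge2\delta$ for all $j$ and $n$.

For $\ell>0$ put $b=e^{-\ell}$. Grouping the Poisson points into intervals of length $\ell$, we may write

$$X_n=\sum_{k\ge0}b^k\sum_{i=1}^{N_k}U_{ki}\,\xi_{ki},\qquad U_{ki}=e^{-\tau_{ki}}.\tag{2.8}$$

Here the $N_k$ are Poisson with mean $\lambda_n\ell$, the $\tau_{ki}$ are uniform on $(0,\ell)$, and all the $N_k,\tau_{ki},\xi_{ki}$ are independent. The $U_{ki}$ have the law $d\nu=du/(\ell u)$ on $[b,1]$. Let $\mathcal G_n$ be the $\sigma$-field generated by the $N_k$ and the $\xi_{ki}$.

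*Step 1. There is an $\ell$, not depending on $n$, such that with probability at least $1/2$,*

$$\Pr\{F_n\in O_j\mid\mathcal G_n\}\ge\delta\quad\text{for }j=1,\dots,M.\tag{2.9}$$

Let $\eta>0$. For $t>0$ write $X_n=Z+e^{-t}X^*$, where $Z$ is the contribution of the points in $(0,t]$ and $X^*$ is a copy of $X_n$ independent of $Z$. Apply Lemma 2.1 with $\varepsilon=e^{-t/m}$. Since the $F_n$ are tight, replacing $X^*$ by an independent copy changes $F_n$ by an amount that tends to 0 in probability as $t\to\infty$, uniformly in $n$. As $\chi_j$ is bounded and Lipschitz, we can fix $t$ so that $\zeta_{nj}(Z)=E[\chi_j(F_n)\mid Z]$ satisfies

$$E\{\chi_j(F_n)-\zeta_{nj}(Z)\}^2\le\eta^2\quad\text{for all }n\text{ and }j.$$

Take $\ell=Jt$ with $J$ a positive integer. For $r=1,\dots,J$, form $Z_r$ from the points in $((r-1)t,rt]$, shifted back by $(r-1)t$, in the way that $Z=Z_1$ is formed from those in $(0,t]$. The $Z_r$ are i.i.d. They also have a common conditional law given $\mathcal G_n$, because a rotation of all the $\tau_{0i}$ modulo $\ell$ preserves their joint conditional law. Therefore

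$$E[\zeta_{nj}(Z)\mid\mathcal G_n]=E\Big[J^{-1}\sum_{r=1}^J\zeta_{nj}(Z_r)\ \Big|\ \mathcal G_n\Big],$$

and this rv has variance at most $1/J$. So $E[\chi_j(F_n)\mid\mathcal G_n]$ has standard deviation at most $\eta+J^{-1/2}$, while its mean is at least $2\delta$. Choose $\eta$ and $J$ with $(\eta+J^{-1/2})^2\le\delta^2/(2M)$. Then Chebyshev's inequality gives (2.9). From now on $\ell$ is fixed.

*Step 2. Construction of the family.* Let $\nu_0$ be the uniform law on $[b,1]$, and let $p_0=(1-b)/\ell<1$. Comparison of densities gives $\nu\ge p_0\nu_0$ and $\nu_0\ge b\nu$.

Define a random function $U(c)$, $c\in R^M$, as follows. With probability $p_0$ it is the function of Lemma 2.4, mapped affinely onto $[b,1]$. Otherwise it is a constant drawn from $(\nu-p_0\nu_0)/(1-p_0)$. Then $U(c)$ has law $\nu$ for every $c$, and the law $\kappa$ of $(U(c^1),\dots,U(c^M))$ satisfies

$$\kappa\ge p_0\nu_0^M\ge p\nu^M,\qquad p=p_0b^M.$$

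In (2.8), replace the $U_{ki}$ by independent copies $U_{ki}(c)$ of this function, independent of $\mathcal G_n$, and call the sum $X_n(c)$. The series converges uniformly in $c$ a.s., so $X_n(c)$ is a trigonometric polynomial of degree at most 1 in each variable. Hence $\Phi_n(c)=f_n(X_n(c))$ defines a random element of $\mathcal T$, and

$$\Phi_n(c)\text{ has law }\mu_n\text{ for every }c.\tag{2.10}$$

Given $\mathcal G_n$, the event $\{\Phi_n(c^j)\in O_j\}$ depends only on the array $(U_{ki}(c^j))_{k,i}$, and its conditional probability is the one in (2.9). Lemma 2.5, applied conditionally, yields

$$\Pr\{|\Delta(\Phi_n(c^1),\dots,\Phi_n(c^M))|\ge\delta_0\}\ge\tfrac12\delta^{ML}\quad\text{for all }n.\tag{2.11}$$

*Step 3. Passage to the limit.* The coefficients of an element of $\mathcal T$ are fixed linear combinations of finitely many of its values. By (2.10), the $\Phi_n$ are therefore tight. Any subsequence has a further subsequence along which they converge in distribution to a random $\Phi\in\mathcal T$.

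The vector $(X_n(c^1),\dots,X_n(c^M))$ has the form $\sum_kb^kY_k$ with $Y_k$ i.i.d., so it is $b$-decomposable. The determinant in (2.11) is a polynomial of degree at most $mDM$ in this vector. Its limit in distribution, $\Delta(\Phi(c^1),\dots,\Phi(c^M))$, is nonzero with positive probability by (2.11). By Lemma 2.2 it is nonzero a.s.

By Skorokhod's representation we may suppose that $\Phi_n\to\Phi$ a.s. Take $C$ independent of these maps. By Lemma 2.3, a.s. the conditional law of $\Phi(C)$ has a density and is the limit in total variation of the conditional laws of $\Phi_n(C)$. By bounded convergence the same holds for the unconditional laws. The law of $\Phi_n(C)$ is $\mu_n$ by (2.10), and so that of $\Phi(C)$ is $\mu$. As the first subsequence was arbitrary, (ii) is proved for shot noises.

*Step 4. The general case.* For large $n$, $\mu_n$ charges each of the balls $O_j$. So it too is carried by no hypersurface of degree at most $D$. By Lemma 2.6 and the case just proved, there is a law $\mu_n'$ of a polynomial of degree at most $m$ in a shot noise with $\|\mu_n'-\mu_n\|\le1/n$. Then $\mu_n'\Rightarrow\mu$, and the same case applied to $\mu_n'$ completes the proof. □

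Self-decomposability cannot be weakened to infinite divisibility in Theorem 2.7, as the convergence of standardized Poisson rv's to a normal rv shows.

## 3. The distribution of $\int h\,dP^m$

Let $P$ be a Dirichlet process with parameter $\alpha$ of mass $A$. Let $G$ be independent of $P$ and have the gamma law with shape $A$ and scale 1. Then $\gamma=GP$ is a gamma process: its values on disjoint sets $B_i$ are independent gamma rv's with shapes $\alpha(B_i)$. Following Hannum, Hollander and Langberg (1981), we clear the denominator in $P=\gamma/G$. We also retain $G$ as an extra coordinate, so that the operation can be undone.

**LEMMA 3.1.** *Let $\theta(P)$ be an estimable parameter of degree $m$ with values in $R^d$. Put $S=(G-A)/\sqrt A$ and $T=(G/A)^m\theta(P)$. Then the law of $(S,T)$ belongs to $\mathcal C(m,d+1)$.*

PROOF. We have $T=A^{-m}\int h\,d\gamma^m$. If $h$ is a finite linear combination of indicators of measurable rectangles, then $(S,T)$ is a polynomial of degree at most $m$ in finitely many independent gamma rv's. Such kernels are dense in $L^1(EP^m)$, and

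$$E\Big|\int(h-h')\,dP^m\Big|\le\int|h-h'|\,d(EP^m).$$

Since $\mathcal C(m,d+1)$ is closed, this settles the case of bounded $h$. In general $\int h\,1\{|h|\le K\}\,dP^m\to\theta(P)$ a.s. as $K\to\infty$. □

**THEOREM 3.2.** *Fix $m$ and $d$. Let $P_n$ be Dirichlet processes, on any measurable spaces, whose parameters have masses $A_n$ with $\inf_nA_n>0$. Let $\theta_n(P_n)$ be estimable parameters of degree $m$ with values in $R^d$, and suppose that their laws $\mu_n$ converge weakly to a probability measure $\mu$.*

(i) *Every hypersurface has $\mu$-measure 0 or 1.*

(ii) *If no hypersurface of degree at most $D(m,d+1)$ has $\mu$-measure 1, then $\mu$ has a density and $\|\mu_n-\mu\|\to0$. For $d=1$ this applies whenever $\mu$ is not a point mass.*

PROOF. Passing to subsequences, we may assume that $A_n\to A\in(0,\infty]$. Put $w_n(s)=(1+s/\sqrt{A_n})^m$, and let $w$ be the polynomial $\lim w_n$. The pair of Lemma 3.1 is

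$$(S_n,T_n)=(S_n,\ w_n(S_n)\theta_n(P_n)),$$

with $S_n$ independent of $P_n$. It converges in distribution to $(S,T)=(S,w(S)Y)$. Here $Y$ has law $\mu$, and $S$ is independent of $Y$ and is standardized gamma or standard normal. In either case $S$ has a density and $w(S)>0$ a.s.

(i) If $H$ is a polynomial of degree $k$, then $w(S)^kH(Y)$ is a polynomial in $(S,T)$. It vanishes with probability 0 or 1 by Theorem 2.7(i), and hence so does $H(Y)$.

(ii) Suppose that $H(S,T)=0$ a.s., where $H$ has degree at most $D(m,d+1)$. By Fubini's theorem there are infinitely many $s$ with $w(s)>0$ for which $H(s,w(s)y)=0$ for $\mu$-almost all $y$. For each of them the hypothesis forces $H(s,\cdot)\equiv0$. Thus $H\equiv0$.

By Theorem 2.7(ii), $(S,T)$ has a density and the law of $(S_n,T_n)$ converges to that of $(S,T)$ in total variation. In particular $Y=T/w(S)$ has a density, and the law of $S_n$ converges in total variation.

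Take $Y$ independent of $S_n$. For each $s$ with $w(s)>0$, the law of $w_n(s)Y$ converges to that of $w(s)Y$ in total variation, since dilation is continuous in $L^1(R^d)$. It follows that the law of $(S_n,w_n(S_n)Y)$ also converges to that of $(S,T)$ in total variation. The map $(s,y)\mapsto(s,w_n(s)y)$ is invertible where $w_n(s)>0$, so

$$\|\mu_n-\mu\|=\|\mathrm{law}(S_n,T_n)-\mathrm{law}(S_n,w_n(S_n)Y)\|\to0.$$

Finally, if $d=1$ and $\mu$ is not a point mass, then $\mu$ has no atoms by (i). It therefore vanishes on every hypersurface, these being finite sets. □

Two examples show that the hypotheses are needed. Let $\sigma_n$ be the uniform law on $\{1/n,2/n,\dots,1\}$. Laws within Prohorov distance $n^{-2}$ of $\sigma_n$ converge weakly to the uniform law on $[0,1]$. They do not converge in total variation, because almost all their mass lies on a set of Lebesgue measure $O(1/n)$.

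For the first example, take $\alpha_n=A_n\sigma_n$ with $A_n$ small enough. Then $\int x\,dP_n(x)$ has such a law, so the masses cannot be allowed to tend to zero. For the second, let $\alpha$ put unit masses at 0 and 1, so that $P\{1\}$ is uniform. A polynomial in $P\{1\}$ that is close enough in probability to $\lceil nP\{1\}\rceil/n$ has such a law, so the degrees must be bounded.

Applied to a constant sequence, Theorem 3.2 says that finitely many estimable parameters have a joint density if and only if they satisfy no nontrivial polynomial identity a.s. For a single parameter this can be read off from the kernel, which we may take to be symmetric.

**COROLLARY 3.3.** *Let $h$ be real and symmetric, and let $X_1,\dots,X_m$ be a sample from the Dirichlet process $P$. If $h(X_1,\dots,X_m)=x$ a.s. for some real $x$, then $\theta(P)=x$ a.s. In every other case $\theta(P)$ has a density.*

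PROOF. The sample has law $EP^m$, which gives the first statement. For the second it suffices, by Theorem 3.2, to show that $\theta(P)=x$ a.s. implies $h(X_1,\dots,X_m)=x$ a.s. We may take $x=0$.

Given the sample, $P$ is a Dirichlet process with parameter $\alpha+\sum\delta_{X_i}$ (Ferguson, 1973, Theorem 1). Hence $P$ is distributed as the normalization of $\gamma+\sum t_i\delta_{X_i}$, where the $t_i$ are standard exponential and $\gamma$, the $t_i$ and the sample are independent. So for almost every $(\gamma,X_1,\dots,X_m)$, the integral

$$\int h\,d\Big(\gamma+\sum_it_i\delta_{X_i}\Big)^m$$

converges absolutely and vanishes for almost every $t\in(0,\infty)^m$. It is a polynomial in $t$, and the coefficient of $t_1\cdots t_m$ is $m!\,h(X_1,\dots,X_m)$. □

For instance, Kendall's tau has the kernel $\operatorname{sgn}\{(x-x')(y-y')\}$, which is zero on the diagonal. It therefore has a density for every $\alpha$ on $R^2$, except when this kernel vanishes $\alpha\times\alpha$-almost everywhere.

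Theorem 3.2 also shows that the convergence in Corollary 2.7 of Hannum, Hollander and Langberg (1981), whose limit is nondegenerate, takes place in total variation. For kernels of higher degree we have the following.

**COROLLARY 3.4.** *Let $P_n,P$ be Dirichlet processes on a Polish space, with parameters $\alpha_n$ converging weakly to $\alpha\neq0$. Let $h$ be bounded and continuous, and suppose that the law of $\theta(P)$ is carried by no hypersurface. Then the law of $\theta(P_n)$ converges to it in total variation.*

PROOF. Each mixed moment of $\theta(P_n)$ is the integral of a bounded continuous function with respect to $EP_n^k$, for some $k$. By the Pólya urn description of a sample, $EP_n^k$ is a finite mixture of images of the product measures $(\alpha_n/A_n)^j$, $j\le k$, under maps that repeat coordinates. The weights are continuous in $A_n$. So the moments converge to those of the bounded vector $\theta(P)$, and Theorem 3.2 applies. □

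Our last application concerns posterior distributions. Weak limit theorems of this kind are classical (see Lo, 1987, for the Bayesian bootstrap). The point here is that the convergence is in total variation even when the observations are discrete.

**COROLLARY 3.5.** *Let $X_1,X_2,\dots$ be i.i.d. with law $F$. Given these, let $P_n$ be a Dirichlet process with parameter $\alpha_n=\alpha+\sum_{i\le n}\delta_{X_i}$, where $\alpha$ is finite and may be zero, and put $\bar P_n=\alpha_n/A_n$. Let $h$ be bounded and symmetric. Suppose that the covariance matrix $\Sigma$ of $m\int h(X_1,\cdot)\,dF^{m-1}$ is nonsingular. Then for almost every sequence of observations, the conditional law of $\sqrt n\{\theta(P_n)-\theta(\bar P_n)\}$ converges to $N(0,\Sigma)$ in total variation.*

PROOF. By Theorem 3.2 we need only prove weak convergence. Define

$$h_{nk}(x_1,\dots,x_k)=\int h\ d\{(\delta_{x_1}-\bar P_n)\times\cdots\times(\delta_{x_k}-\bar P_n)\times\bar P_n^{m-k}\}.$$

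These kernels are uniformly bounded and integrate to zero in each variable with respect to $\alpha_n$. Writing $P_n=\gamma_n/G_n$, we have

$$\theta(P_n)-\theta(\bar P_n)=\sum_{k=1}^m\binom mkG_n^{-k}\int h_{nk}\,d(\gamma_n-\alpha_n)^k.$$

The $j$th cumulant measure of $\gamma_n$ is $(j-1)!\,\alpha_n$, placed on the diagonal. The second moment of the $k$th integral is thus a sum over the partitions of $2k$ indices that have no singletons. These have at most $k$ blocks, so the second moment is $O(n^k)$. Since $G_n/n\to1$ in probability, the terms with $k\ge2$ are $O(1/n)$ in probability.

The vector $mn^{-1/2}\int h_{n1}\,d\gamma_n$ has mean zero, and its cumulants of order $j\ge3$ are $O(n^{1-j/2})$. Its covariance matrix tends to $\Sigma$ a.s., by the strong law for $U$-statistics with bounded kernels. Hence it converges in distribution to $N(0,\Sigma)$. □

Theorem 3.2 remains true for Pitman–Yor processes with arbitrary discount parameters in $[0,1)$ and strengths $A_n$ satisfying $\inf A_n>0$. By Proposition 22 of Pitman and Yor (1997), such a process is distributed as $\int Q\,d\Pi_n(Q)$, where $\Pi_n$ is a Dirichlet process of mass $A_n$ on the space of probability measures. Its estimable parameters are therefore estimable parameters of $\Pi_n$ of the same degree.
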